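\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rct}{^{\mathrm{Unc}}}
\newcommand{\obs}{^{\mathrm{Conf}}}
\newcommand{\EU}{\E_{\mathrm{U}}}
\newcommand{\EC}{\E_{\mathrm{C}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem*{example}{Example}

\title{Experimental Grounding by a First-Moment Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large observational studies can show how a treatment effect varies between
individuals, but hidden confounders bias them. Kallus, Puli and Shalit remove
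this bias with a linear correction fitted to an experiment of size $n$. They
prove that the corrected estimator has squared error $O_p(r(n)+1/n)$, where
$r(n)$ is the mean squared error rate of the observational regression. We give
a simpler, self-contained proof, which bounds the expected length of a single
random vector. It needs no matrix inversion, no convergence rate for the Gram
matrix, no variance calculation for the first-stage error, and no fourth
moments. It therefore gives the full theorem under weaker hypotheses.
\end{abstract}

\section{Introduction}

Someone choosing treatments for individuals often has two imperfect sources of
evidence. Routine records cover the population of interest, but the treatments
in them may have been chosen for unrecorded reasons. A randomized trial avoids
this defect, but it may enroll only a narrow part of that population.

Kallus, Puli and Shalit \cite{KPS18} combine the two sources by
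\emph{experimental grounding}. They fit a flexible model to the records and use
the trial to estimate its bias by least squares. Their main theorem says that
if the bias is linear, the corrected model is consistent across the
observational population, including the part that the trial never reaches.
Later work has studied efficient estimation of parametric confounding functions
\cite{YLZW20}, corrections based on learned representations \cite{HBC22}, and
least squares calibration for transported average effects \cite{Li26}. Those
results concern other estimators. The only earlier proof of the grounding
theorem that we know is the original one.

In this paper we simplify that proof. The original argument expands the error
into three terms through the inverse Gram matrix, and obtains a convergence
rate for the Gram matrix. It then controls both the mean and the fluctuations
of the contribution from the first stage. Fourth moments enter the treatment of
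all three terms. Our observation is that the theorem requires \emph{no
cancellation among the first-stage errors}: each is already of the size allowed
for their average. If we measure error in $L^1$, the triangle inequality
handles them. What remains is one expectation bound and the law of large
numbers.

\section{Setup}

We use the model of \cite{KPS18}. A unit has covariates $X\in\R^d$, a treatment
$T\in\{0,1\}$, potential outcomes $Y(0),Y(1)$, and an observed outcome
$Y=Y(T)$. Two events of positive probability, $E\obs$ and $E\rct$, mark the
observational and experimental populations. We write $\EC$ and $\EU$ for
expectation conditional on these events.

The data are two independent iid samples, one from each population. The
experimental sample is $(X_i,T_i,Y_i)$, $i=1,\dots,n$. The size of the
observational sample may depend on $n$ in any way. The populations and the
dimension $d$ are fixed, and $\|\cdot\|$ is the Euclidean norm.

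\begin{definition}[CATE and confounding]
The conditional average treatment effect, the observational contrast, and the
confounding function are
\begin{align*}
\tau(x)&=\E[Y(1)-Y(0)\mid X=x],\\
\omega(x)&=\EC[Y\mid T=1,X=x]-\EC[Y\mid T=0,X=x],\\
\eta(x)&=\tau(x)-\omega(x).
\end{align*}
\end{definition}

The following is in force throughout.

\begin{assumption}[Unconfounded experiment]\label{asmp}
\[
\text{(i)}\ \ Y(0),Y(1)\indep T\mid X,E\rct;
\qquad
\text{(ii)}\ \ Y(0),Y(1)\indep E\rct\mid X.
\]
\end{assumption}

Treatment in the observational population may be confounded, so $\eta$ need not
vanish.

\section{Method}

Let $e(x)=\Prb(T=1\mid X=x,E\rct)$ be the known experimental propensity. For an
experimental unit, define the inverse-probability-weighted outcome \cite{HT52}
and its noise by
\[
Z=\Big(\frac{T}{e(X)}-\frac{1-T}{1-e(X)}\Big)Y,
\qquad
\eps=Z-\tau(X).
\]
We need one standard fact about this noise. It rests on the weighting identity
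that is Lemma~1 of \cite{KPS18}, and Appendix~\ref{app} proves it from scratch.

\begin{lemma}\label{lem}
If $\nu\le e(X)\le1-\nu$ for some $\nu>0$, and $\EU[Y^2]$ and $\EU\|XY\|^2$ are
finite, then
\[
\EU[X\eps]=0
\qquad\text{and}\qquad
\sigma^2:=\EU\|X\eps\|^2<\infty.
\]
\end{lemma}

The estimator of \cite{KPS18} has two stages. The first fits an estimate
$\hat\omega$ of $\omega$ to the observational sample, by any method. The second
sets
\begin{equation}\label{eq:est}
\hat\theta\in\operatorname*{arg\,min}_{\theta\in\R^d}
\sum_{i=1}^n\big(Z_i-\hat\omega(X_i)-\theta^\top X_i\big)^2,
\qquad
\hat\tau(x)=\hat\omega(x)+\hat\theta^\top x.
\end{equation}
If there are several minimizers, any measurable choice is allowed.

Two existing approaches to such an estimator are close to ours. The closest is
the proof in \cite{KPS18}, from which we keep the split of the residual into
experimental noise and first-stage error. The other is the general theory of
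regression with estimated outcomes or nuisance functions \cite{Ken23,FS23}. It
covers many more second stages. To apply it here, one would have to prove or
cite an oracle inequality, verify its hypotheses, and still supply an analysis
of the least squares stage. We work directly with the normal equations.

The individual tools are classical. Bounding a least squares error by the
length of the score over the smallest Gram eigenvalue is standard, and
\cite{KBBC19} develops such deterministic inequalities systematically. Bounding
plug-in errors by the triangle and Cauchy--Schwarz inequalities is routine in
two-step estimation; see \cite{NM94} for background. Our contribution is to
show that these suffice for the whole theorem.

\section{Theoretical guarantee}

Whenever a fitted function is evaluated at $X$, the point $X$ is a new draw,
independent of the data. Expectations average over both the draw and the data.

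\begin{theorem}\label{thm}
Assume the following.
\begin{enumerate}
\item\label{c:rate} First-stage accuracy:
$\EC[(\hat\omega(X)-\omega(X))^2]=O(r(n))$, where $r(n)=o(1)$.
\item\label{c:cover} One-way overlap:
$\Prb(E\rct\mid X)\le\kappa\,\Prb(E\obs\mid X)$ for some $\kappa>0$.
\item\label{c:lin} Linear confounding:
$\eta(x)=\theta_0^\top x$ for some $\theta_0\in\R^d$.
\item\label{c:id} Identifiability: $M=\EU[XX^\top]$ is nonsingular.
\item\label{c:mom} Second moments: $\EU\|X\|^2$, $\EU[Y^2]$ and $\EU\|XY\|^2$
are finite.
\item\label{c:prop} Treatment overlap in the experiment:
$\nu\le e(X)\le1-\nu$ for some $\nu>0$.
\end{enumerate}
Then
\[
\|\hat\theta-\theta_0\|^2=O_p(r(n)+1/n),
\]
and, for $X$ drawn from the observational population,
\[
(\hat\tau(X)-\tau(X))^2=O_p(r(n)+1/n).
\]
\end{theorem}

The proof is in Appendix~\ref{app}. It does not depend on the comments below.

Condition~\ref{c:mom} is the only difference from Theorem~1 of \cite{KPS18},
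which requires finite fourth moments of $X$, $Y$ and $\hat\omega(X)$ in the
experiment. That requirement implies ours, since $2\|XY\|^2\le\|X\|^4+Y^4$. Thus
Theorem~\ref{thm} contains the original theorem, and the fourth-moment
hypothesis on $\hat\omega$ can be deleted.

Conditions~\ref{c:rate} and~\ref{c:cover} are all that we use about the
accuracy of $\hat\omega$. The first stage enters the normal equations through
the average
\[
A_n=\frac1n\sum_{i=1}^nX_i\big(\omega(X_i)-\hat\omega(X_i)\big),
\]
and we show that $\E\|A_n\|=O(\sqrt{r(n)})$. The choice of the first moment
matters, because the corresponding second-moment bound can fail.

\begin{example}
Let $X$ be standard normal in both populations, let $T$ be an independent fair
coin, and let $Y(0)=Y(1)=0$, so that $\omega=\tau=0$. Put $p_n=\Prb(|X|>n)$ and
\[
\hat\omega(x)=(np_n)^{-1/2}\,\mathbf 1\{|x|>n\}.
\]
All six conditions hold with $r(n)=1/n$. For each $n$ the function $\hat\omega$
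is bounded, so the original fourth moments are finite too. By symmetry
$X\hat\omega(X)$ has mean zero, and hence
\[
\E[A_n^2]=\frac1n\,\EU[X^2\hat\omega(X)^2]\ge1,
\qquad\text{whereas}\qquad
\E|A_n|\le\EU|X\hat\omega(X)|\le n^{-1/2}.
\]
An argument through the mean and variance of $A_n$, like the original one,
therefore needs control on how the higher moments of $\hat\omega$ grow with
$n$, such as a uniform bound. The first-moment argument needs none.
\end{example}

Finally, as in \cite{KPS18}, no moment of $X$ is assumed in the observational
population, and the second conclusion concerns the error at a random point. If
also $\EC\|X\|^2<\infty$, the integrated squared error over that population is
$O_p(r(n)+1/n)$ as well. This follows by squaring \eqref{eq:pred} below and
integrating over $X$.

\section{Discussion}

The two terms in the rate have different sources. The experimental noise is
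centered and averages out, which gives $1/n$. The first-stage error is small
before any averaging, which gives $r(n)$. In particular, the proof never uses
independence, even conditional independence, between the summands of $A_n$. The
bound for $\hat\theta$ therefore also holds if $\hat\omega(X_i)$ in
\eqref{eq:est} is replaced by $\hat\omega_i(X_i)$, where each $\hat\omega_i$ is
independent of $X_i$ and satisfies condition~\ref{c:rate} with a common
constant. This allows cross-fitted and leave-one-out first stages, which are
natural when the experiment is embedded in the observational study.

\appendix
\section{Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem}]
The definition of $e$ and parts (i) and (ii) of Assumption~\ref{asmp} give, in
turn,
\[
\EU[Z\mid X]
=\EU[Y(1)\mid X,T=1]-\EU[Y(0)\mid X,T=0]
=\EU[Y(1)-Y(0)\mid X]
=\tau(X).
\]
So $\EU[\eps\mid X]=0$ and
$\EU[\eps^2\mid X]\le\EU[Z^2\mid X]\le\nu^{-2}\,\EU[Y^2\mid X]$. Multiply these
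by $X$ and $\|X\|^2$ respectively, and take expectations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
Put $\delta=\omega-\hat\omega$, $s_n=\sqrt{r(n)+1/n}$, and
$\hat M=\frac1n\sum_iX_iX_i^\top$. By condition~\ref{c:lin},
$Z_i-\hat\omega(X_i)=\theta_0^\top X_i+\eps_i+\delta(X_i)$. The normal
equations of \eqref{eq:est} therefore read
\begin{equation}\label{eq:normal}
\hat M(\hat\theta-\theta_0)=g,
\qquad\text{where}\quad
g=\frac1n\sum_{i=1}^nX_i\eps_i+\frac1n\sum_{i=1}^nX_i\delta(X_i).
\end{equation}

The vectors $X_i\eps_i$ are iid, so by Lemma~\ref{lem} the first average has
mean squared length $\sigma^2/n$. Bound the second average term by term, using
that $X_i$ is independent of $\delta$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:key}
\E\|g\|\le\frac{\sigma}{\sqrt n}
+\sqrt{\EU\|X\|^2\;\EU[\delta(X)^2]}=O(s_n).
\end{equation}
The last step holds because, by conditions~\ref{c:cover} and~\ref{c:rate},
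\[
\Prb(E\rct)\,\EU[\delta(X)^2]
=\E\big[\delta(X)^2\,\Prb(E\rct\mid X)\big]
\le\kappa\,\Prb(E\obs)\,\EC[\delta(X)^2]=O(r(n)).
\]

By the law of large numbers $\hat M\to M$ in probability, and the smallest
eigenvalue $\lambda$ of $M$ is positive by condition~\ref{c:id}. With
probability tending to one, all eigenvalues of $\hat M$ are thus at least
$\lambda/2$, and then \eqref{eq:normal} gives
$\|\hat\theta-\theta_0\|\le2\|g\|/\lambda$. By \eqref{eq:key} and Markov's
inequality, $\|\hat\theta-\theta_0\|=O_p(s_n)$.

Finally, for $X$ drawn from the observational population,
\begin{equation}\label{eq:pred}
|\hat\tau(X)-\tau(X)|\le|\delta(X)|+\|X\|\,\|\hat\theta-\theta_0\|.
\end{equation}
Here $\delta(X)=O_p(s_n)$ by condition~\ref{c:rate} and Markov's inequality,
and $\|X\|=O_p(1)$ because its law does not depend on $n$. So the right side is
$O_p(s_n)$. Squaring gives both claims.
\end{proof}

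\end{document}
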